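# Limits of computable bounds on the spectral gap for Jackson networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a bound on the spectral gap of a Jackson network can be if it must be computed in polynomial time. We consider reversible networks with any number of nodes and completely symmetrical routing with exit probability $\eta$. The service rates are state dependent and eventually constant, and they need not be monotone. The gap lies between $\eta g$ and $g$, where $g$ is the smallest gap of the coordinate birth and death processes. First we show that, for each $0<\varepsilon<1/2$, it is NP-hard to tell whether the gap is at most $\eta^{1-\varepsilon}g$ or at least $\eta^\varepsilon g$. Thus, unless P = NP, the worst case accuracy of the bound of Daduna and Szekli cannot be improved by any power of $\eta$. Next we show that it is PSPACE-hard to approximate the gap within a factor $2^{\ell^{1-\varepsilon}}$, where $\ell$ is the number of bits describing the network. The bound of Lorek and Szekli is within a factor $2^{O(\ell)}$. Both hardness results hold when all service rates are within a factor 2 of the traffic rate, and both extend to an unreliable version of the network.

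## 1 Introduction

Consider an ergodic, reversible Markov process on a countable set, with bounded generator $\mathbf Q$ and stationary distribution $\pi$. Its exponential rate of convergence in $L^2(\pi)$ is the spectral gap

$$
Gap(\mathbf Q)=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\pi(f)},\qquad \mathcal E(f)=-\langle f,\mathbf Qf\rangle_\pi ,
$$

where $f$ runs over the non-constant functions in $L^2(\pi)$. For a Jackson network, $\pi$ is a product of stationary distributions of birth and death processes. One may therefore hope to estimate the gap well from the routing matrix and these one dimensional processes.

Many bounds of this kind exist. Iscoe and McDonald [10] used conductance inequalities. Daduna and Szekli [4] compared a network satisfying partial balance with independent birth and death processes, and treated unreliable nodes in [5]. Mao and Xia [13] worked through the symmetrized network. For constant service rates, Ignatiouk-Robert and Tibi [9] estimated the essential spectral radius. For closed networks, Hermon and Salez [7] compared general routing with mean-field routing, and found the order of the gap for unit rates and doubly stochastic routing.

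Lorek and Szekli [12] allowed arbitrary service rates that are bounded above and away from zero. They proved that the gap is positive exactly when the hazard functions of the marginals of $\pi$ are bounded away from zero, and they gave an explicit lower bound. They found this bound rough on their examples, one of which is the completely symmetrical network. They closed by asking for good computable bounds for state dependent rates and unreliable nodes.

We show that in the worst case little improvement is possible, already for completely symmetrical routing. On this class the bound of [4] can lose a factor $1/\eta$, the mean number of services per customer. Unless P = NP, no polynomial time bound loses only a smaller power of $1/\eta$ (Theorem 3.1 and Corollary 3.1). In terms of the input length $\ell$, the bound of [12] loses at most $2^{O(\ell)}$. Unless P = PSPACE, no polynomial time bound loses only $2^{\ell^{1-\varepsilon}}$ (Theorem 3.2). The hard networks have many nodes and non-monotone service rates.

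The closest hardness results that we know are those of Bhatnagar, Bogdanov and Mossel [2]. They proved coNP- and PSPACE-hardness of estimating the mixing time of a chain whose transition rule is an arbitrary Boolean circuit. We borrow their idea of turning a satisfying assignment into a trap. In our setting, however, each transition rate depends on at most one queue, the queues are independent in equilibrium, and the routing has a single parameter. The main work is to make such a network compute. We know of no earlier hardness result for the gap of a product form network. The estimates follow the energy landscape approach of Holley and Stroock [8].

Section 2 defines the networks and records what can be computed in polynomial time. Section 3 states the results. In Section 4 we construct networks that run simple programs, and we bound their gaps. Section 5 contains the proofs of the results of Section 3, and Section 6 gives a two-node example.

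## 2 Description of the networks

Let $M=\{1,\dots,m\}$, $m\ge2$, be the set of nodes, and let $M_0=M\cup\{0\}$, where $0$ is the outside. We write $e_1,\dots,e_m$ for the unit vectors and put $e_0=0$.

**Definition 2.1.** A *symmetrical network* $\mathbf Z$ with exit probability $\eta\in(0,1)$ is a Jackson network with external arrival intensity $m\eta$ and routing

$$
r_{0i}=\frac1m,\qquad r_{i0}=\eta,\qquad r_{ij}=p:=\frac{1-\eta}{m-1}\qquad(i,j\in M,\ i\ne j).
$$

Node $i$ serves at rate $\mu_i(n)>0$ when it holds $n\ge1$ customers. For some $n_0$ we have $\mu_i(n)=\mu_i(n_0)>1$ for all $i$ and $n\ge n_0$. The network is given by listing the rational numbers $\eta$ and $\mu_i(n)$, $i\in M$, $n\le n_0$, in binary. The length of this list is denoted by $\ell$.

The traffic equation has the solution $\lambda_i=1$. The network is ergodic and reversible, with $\pi=\prod_i\pi_i$ and $\pi_i(n)\propto1/(\mu_i(1)\cdots\mu_i(n))$. Let $\check{\mathbf Q}_i$ generate the birth and death process with birth rate 1 and death rates $\mu_i(n)$, and put

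$$
g=\min_{i\in M}Gap(\check{\mathbf Q}_i).
$$

For $b\in\mathbb Z_+^m$ and distinct $i,j\in M_0$, we call $\{b+e_i,b+e_j\}$ an *edge* with *base* $b$. It is *external* if $0\in\{i,j\}$ and *internal* otherwise. Since $\pi(b+e_i)\mu_i(b_i+1)=\pi(b)$, we have (compare [7, Lemma 11])

$$
\mathcal E(f)=\sum_b\pi(b)\Big[\eta\sum_{i\in M}\big(f(b+e_i)-f(b)\big)^2+p\sum_{1\le i<j\le m}\big(f(b+e_i)-f(b+e_j)\big)^2\Big].\tag{1}
$$

The *unreliable version* $\mathbf X$ of $\mathbf Z$ is the model of [15, 12] with RS-RD blocking and with the functions $\psi(D)=m^{-|D|}$, $\phi\equiv1$. That is, each nonempty set $I$ of working nodes fails at rate $m^{-|I|}$, and each nonempty set of failed nodes is repaired at rate 1. Customer movements from or to a failed node are suppressed. This process is reversible with respect to $\pi_0\times\pi$, where $\pi_0(D)\propto m^{-|D|}$ for the set $D$ of failed nodes. We write $Gap(\mathbf Z)$ and $Gap(\mathbf X)$ for the two gaps.

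### 2.1 Bounds computable in polynomial time

We say that a bound $\beta$ has *accuracy* $\alpha$ if $\beta\le Gap\le\alpha\beta$. The first inequality below is the bound of Daduna and Szekli; see [12, Proposition 4.2].

**Lemma 2.1.** *For every symmetrical network,*

$$
\eta g\le Gap(\mathbf Z)\le g,\qquad \min\{\tfrac12,\tfrac16Gap(\mathbf Z)\}\le Gap(\mathbf X)\le Gap(\mathbf Z).
$$

*Proof.* The external part of (1) is $\eta$ times the Dirichlet form of the independent coordinate processes, whose joint gap is $g$ [11, Theorem 2.6]. If $f$ depends only on coordinate $i$, then (1) is the Dirichlet form of $\check{\mathbf Q}_i$, because $\eta+(m-1)p=1$. This proves the first pair of inequalities.

Test functions that do not depend on $D$ give $Gap(\mathbf X)\le Gap(\mathbf Z)$. For general $f$,

$$
\mathrm{Var}(f)\le2\,\mathbb E\big(f(D,\mathbf n)-f(\emptyset,\mathbf n)\big)^2+2\,\mathrm{Var}_\pi f(\emptyset,\cdot).
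$$

Complete repair has rate 1, so the expectation is at most the breakdown and repair part of the Dirichlet form. Since $\pi_0(\emptyset)=(1+1/m)^{-m}>1/3$, the last variance is at most $3/Gap(\mathbf Z)$ times the remaining part. ∎

**Lemma 2.2.** *The number $g$ can be computed within a factor 2 in polynomial time. The bound of [12, Proposition 4.1(ii)] on $Gap(\mathbf Z)$ has accuracy $2^{O(\ell)}$.*

*Proof.* The reciprocal of the hazard function of $\pi_i$ at $n$ is

$$
1+\sum_{t>n}\big(\mu_i(n+1)\cdots\mu_i(t)\big)^{-1}\le2^{O(\ell)}.
$$

If all hazards are at least $\epsilon$, then $g\ge\epsilon^2/4$ by [12, Lemma 4.1]. Hence $2^{-O(\ell)}\le g\le2^{O(\ell)}$. The bound of [12] is at least $(8|\mathbf Q|)^{-1}\big(q^{min}\epsilon^2/(4\check q^{max})\big)^2$. Here $q^{min}$ is the least positive transition rate, and $|\mathbf Q|$, $\check q^{max}$ are the largest total jump rates of the network and of the independent coordinate processes. So the bound is at least $2^{-O(\ell)}$, which proves the second claim.

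The operator $-\check{\mathbf Q}_i$ is unitarily equivalent to the tridiagonal matrix $\mathbf J$ with diagonal entries $1+\mu_i(n)$ and off-diagonal entries $-\sqrt{\mu_i(n+1)}$, where $\mu_i(0)=0$. The block $n>n_0$ is Toeplitz. Its spectrum starts at $z_0=(\sqrt{\mu_i(n_0)}-1)^2$, so the gap is at most $z_0$.

For rational $0<z<z_0$, the gap is at least $z$ if and only if the Schur complement of this block in $\mathbf J-z$ has exactly one negative eigenvalue. That complement is a finite tridiagonal matrix. Its leading minors lie in a quadratic field, and their signs decide the question in polynomial time. Bisection in $z$ proves the first claim. ∎

In particular, accuracy $2/\eta$ for $Gap(\mathbf Z)$ is attainable in polynomial time.

## 3 Hardness of bounding the spectral gap

Each statement in this section holds both for $Gap=Gap(\mathbf Z)$ and for $Gap=Gap(\mathbf X)$.

**Theorem 3.1.** *Fix $0<\varepsilon<1/2$. It is NP-hard to distinguish symmetrical networks with*

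$$
Gap\le\eta^{1-\varepsilon}g\qquad\text{from those with}\qquad Gap\ge\eta^\varepsilon g .
$$

*This remains true under either one of the following restrictions:*

*(a) $1/\eta\le m^c$, where the constant $c$ depends only on $\varepsilon$;*

*(b) all service rates lie in $[1/2,2]$.*

So it is hard to decide, even roughly, whether a network converges at the speed of its slowest node.

**Corollary 3.1.** *Fix $0<\varepsilon<1$ and $d>0$. Unless P = NP, no polynomial time algorithm computes a bound with accuracy $\ell^d\eta^{-(1-\varepsilon)}$ for all symmetrical networks with service rates in $[1/2,2]$.*

**Theorem 3.2.** *Fix $0<\varepsilon<1$. Computing a bound on $Gap$ with accuracy $2^{\ell^{1-\varepsilon}}$ is PSPACE-hard. This holds for symmetrical networks in which all service rates lie in $[1/2,2]$ and every marginal $\pi_i$ has at most two local maxima.*

The proofs are in Section 5.

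## 4 Bounds on the gap for networks that run programs

### 4.1 Counter programs

**Definition 4.1.** A *counter program* consists of an integer $\Theta\ge1$, integers $k_1,\dots,k_m\ge1$ with $k:=\max_jk_j\ge2$, and a list of $N\ge1$ instructions. Instruction $t$ has an *owner* $j_t\in M$ and two functions, $w_t:\{0,\dots,k_{j_t}-1\}\to\mathbb Z$ and $h_t:M\to\mathbb Z$.

Let $S=\prod_j\{0,\dots,k_j-1\}$. A *move* is a pair $(s,i)$ with $i\in M$ and $s,s+e_i\in S$. On this move the program skips the instructions owned by $i$ and executes the others, say $t_1<\dots<t_{N_i}$. After $x$ steps its counter shows

$$
E(x)=\sum_{u=1}^x\big[w_{t_u}(s_{j_{t_u}})+h_{t_u}(i)\big].
$$

The counter does not depend on $s_i$. We define

$$
\mathrm{cost}(s,i)=\min_{0\le x\le N_i}\max\{E(0),\dots,E(x),\ \Theta+E(x)\}\in\{0,\dots,\Theta\}.\tag{2}
$$

Let $G_\kappa$ be the graph on $S$ that joins $s$ to $s+e_i$ when $\mathrm{cost}(s,i)\le\kappa$. Let $\gamma_\kappa$ be the second smallest eigenvalue of its Laplacian. Always $\gamma_\kappa\le4m$, and $\gamma_\kappa\ge|S|^{-2}$ if $G_\kappa$ is connected.

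### 4.2 The network of a program

Take an integer $A\ge\sum_t(\max|w_t|+\max|h_t|)$ and put

$$
B=A+\Theta,\qquad T=N+3,\qquad H=BT^2,\qquad\Gamma=8\Theta H .
$$

For each node $j$ we define a continuous sawtooth function $V_j$ on $[0,\infty)$, linear between consecutive integers. Tooth $a\in\{0,\dots,k_j-1\}$ starts with $V_j(aT)=0$. Its slopes on the next $T-1$ unit intervals are, from left to right:

- the *foot*: $Bt+w_t(a)$ for the instructions $t$ owned by $j$, in increasing order of $t$;
- the *wall*: one slope, chosen so that $V_j(aT+T-1)=\Gamma$;
- the *ridge*: first $B(N+2)$, and then $Bt-h_t(j)$ for the instructions $t$ not owned by $j$, in decreasing order of $t$.

The point $aT+T-1$ is the *top* of the tooth. After it the slope is $-\Gamma$ on one unit interval if $a<k_j-1$. After the last top the slope is $\Gamma$ for ever.

The foot and ridge slopes lie in $[1,BT]$, and their sum over one tooth is at most $H$. Hence the wall slope lies in $[\Gamma-H,\Gamma]$. We regard the ridge as a closed interval of length $N_j+1$. On it, $V_j\ge\Gamma-H$.

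Choose an integer $J\ge1$ and a rational $\delta\in(0,1)$ with $\tau:=\delta^J\le1/m$. The *network of the program* is the symmetrical network with

$$
\eta=\tau^\Theta,\qquad \mu_j(n)=\delta^{-(\text{slope of }V_j\text{ on }[(n-1)/J,\ n/J])}.\tag{3}
$$

Put

$$
K=\Big(\sum_{t\in\mathbb Z}(|t|+1)^2\delta^{|t|}\Big)^m,\qquad C=100\,m^5k^2T^2J^3K^2 .
$$

**Proposition 4.1.** *Let $Gap$ be the gap of the network (3) or of its unreliable version, and let $\kappa\in\{0,\dots,\Theta\}$.*

*(i) We have $Gap\ge C^{-1}\gamma_\kappa\,\tau^{\kappa+1/8}g$.*

*(ii) If $\kappa\ge1$ and $G_{\kappa-1}$ is disconnected, then $Gap\le C\tau^{\kappa-1/8}g$.*

The idea is as follows. When node $i$ crosses a top from the right, it slides down its ridge and passes customers to the other nodes. The cheapest way to receive them is to fill the feet in the order of the instructions. The large terms $Bt$ cancel, so the total potential is $\Gamma$ plus the counter. To complete the crossing, customers must eventually leave the network, which costs the factor $\eta=\tau^\Theta$. This leads to (2).

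### 4.3 Two estimates

From now on we divide queue lengths by $J$. Thus states are points $y\in J^{-1}\mathbb Z_+^m$, and edges have the form $\{b+e_i/J,\ b+e_j/J\}$. By (3), $\pi$ is proportional to

$$
\omega(y)=\tau^{V(y)},\qquad V(y)=\sum_jV_j(y_j).
$$

Give an edge with base $b$ the weight $\eta\,\omega(b)$ if it is external and $p\,\omega(b)$ if it is internal. Note that $p\ge1/m$. Let $\mathcal D(f)$ be the weighted sum of the squared increments of $f$ over all edges. By (1),

$$
Gap(\mathbf Z)=\inf_f\frac{\mathcal D(f)}{\min_{c}\sum_y\omega(y)(f(y)-c)^2}.\tag{4}
$$

Let $I_j(a)=(aT-1,\ aT+T-1]\cap[0,\infty)$, extended to infinity when $a=k_j-1$. The *basin* $\Omega_s$ is the set of states in $\prod_jI_j(s_j)$, and $sT$ is its *bottom*. Within a basin, each lattice step away from the bottom multiplies $\omega$ by at most $\delta$. Hence $1\le\omega(\Omega_s)\le K$.

**Lemma 4.1.** *For every $f$,*

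$$
\sum_{s\in S}\sum_{y\in\Omega_s}\omega(y)\big(f(y)-f(sT)\big)^2\le2K\eta^{-1}\mathcal D(f).\tag{5}
$$

*Moreover,*

$$
\frac{\tau^\Gamma}{3Kk^2TJ}\le g\le2\tau^\Gamma.\tag{6}
$$

*Proof.* Join $y\in\Omega_s$ to $sT$ by a shortest path of external edges. If $\Delta_u$ is the increment of $f$ on its $u$-th edge, then $(f(y)-f(sT))^2\le2\sum_uu^2\Delta_u^2$ by the Cauchy–Schwarz inequality.

Fix an external edge with base $b$, and let $v$ be its endpoint with the smaller value of $\omega$. If it is the $u$-th edge of the path from $y$, then $y$ is $u-1$ steps from $v$, and $\omega(y)\le\delta^{u-1}\omega(b)$. Since $\sum_{z\in\mathbb Z^m}(\|z\|_1+1)^2\delta^{\|z\|_1}\le K$, summing over $y$ gives (5).

For a single node, let $\omega_j=\tau^{V_j}$ and $\mathcal D_j(f)=\sum_y\omega_j(y)(f(y+1/J)-f(y))^2$. The same argument gives (5) in one dimension, with $\mathcal D_j$ in place of $\eta^{-1}\mathcal D$. Also $(f(aT)-f(0))^2\le kTJ\tau^{-\Gamma}\mathcal D_j(f)$ for each tooth $a$. Therefore

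$$
\sum_y\omega_j(y)(f(y)-f(0))^2\le\big(4K+2Kk^2TJ\tau^{-\Gamma}\big)\mathcal D_j(f),
$$

which gives the lower bound in (6). For the upper bound, take the indicator of $I_j(0)$ at a node with $k_j\ge2$. It has $\mathcal D_j=\tau^\Gamma$, and both $I_j(0)$ and its complement have weight at least 1. ∎

Let $\sigma$ be the largest multiple of $1/J$ not exceeding $\Theta/\Gamma$. Then

$$
\sigma BT\le\tfrac18,\qquad \Theta/\Gamma<\sigma+1/J\le1.\tag{7}
$$

Fix a move $(s,i)$. For $y\in\Omega_s$, define its *depth* and *excess* by

$$
x(y)=s_iT+T-1-y_i\ge0,\qquad \xi(y)=\sum_{j\ne i}(y_j-s_jT)-x(y).
$$

The excess is $\sum_jy_j$ minus a constant, so internal edges preserve it.

Put $E(N_i+1)=\Theta$ and interpolate $E$ linearly on $[0,N_i+1]$. Define

$$
P_u=Bt_u+w_{t_u}(s_{j_{t_u}})\quad(1\le u\le N_i),\qquad P_{N_i+1}=B(N+2)+\Theta-E(N_i).
$$

By the choice of $B$, these are strictly increasing integers in $[1,BT]$. The numbers $P_1,\dots,P_{N_i}$ are exactly the foot slopes of the nodes $j\ne i$ in $\Omega_s$. Let $W(0)=0$, and let $W$ have slope $P_u$ on $[u-1,u]$. Comparing slopes gives

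$$
V_i(s_iT+T-1-x)+W(x)=\Gamma+E(x),\qquad0\le x\le N_i+1.\tag{8}
$$

**Lemma 4.2.** *For $0\le x\le N_i+1$,*

$$
\omega\{b\in\Omega_s:\ x(b)=x,\ \xi(b)\ge-\sigma\}\le2JK\,\tau^{\Gamma+E(x)-1/8}.\tag{9}
$$

*Furthermore,*

$$
\omega\{b\in\Omega_s:\ x(b)=0,\ \xi(b)<-\sigma\}\le K\,\tau^{\Gamma+\Theta-1/8}.\tag{10}
$$

*Proof.* Choose $u$ with $x\in[u-1,u]$. For $j\ne i$, put $\chi_j(y)=V_j(y)-P_u(y-s_jT)$ on $I_j(s_j)$.

Up to the end of the wall, $\chi_j$ is convex with integer slopes. These slopes are nonzero, except on one unit interval for at most one $j$. On the ridge we have $\chi_j\ge\Gamma-2H\ge T$, whereas $\min\chi_j\le0$. Beyond a last top the slope of $\chi_j$ is at least 1. It follows that $\chi_j(y)-\min\chi_j$ is at least the distance from $y$ to the set of minimizers. Hence, with sums over lattice points,

$$
\prod_{j\ne i}\sum_y\tau^{\chi_j(y)-\min\chi_j}\le(J+1)K .
$$

Also $\sum_{j\ne i}\min\chi_j=\sum_{v<u}(P_v-P_u)=W(x)-P_ux$. By (8), a state $b$ of depth $x$ therefore satisfies

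$$
V(b)=\Gamma+E(x)+P_u\xi(b)+\sum_{j\ne i}\big(\chi_j(b_j)-\min\chi_j\big).
$$

If $\xi(b)\ge-\sigma$, then $P_u\xi(b)\ge-1/8$ by (7). This proves (9).

For (10), use the inequality $V_j(y)\ge|y-s_jT|-(\Gamma-1)(y-s_jT)$ on $I_j(s_j)$. If $x(b)=0$ and $\xi(b)<-\sigma$, then $\xi(b)<-\Theta/\Gamma$ by (7). Thus

$$
V(b)\ge\Gamma+\Theta-\tfrac18+\sum_{j\ne i}|b_j-s_jT|,
$$

and summing over $b$ gives (10). ∎

### 4.4 Proof of Proposition 4.1

By Lemma 2.1 and (6), $Gap(\mathbf Z)\le g\le1$. Hence $Gap(\mathbf Z)/6\le Gap(\mathbf X)\le Gap(\mathbf Z)$, and it suffices to estimate $Gap(\mathbf Z)$.

*Proof of (i).* We may assume $\gamma_\kappa>0$. Take a move $(s,i)$ of cost at most $\kappa$, and let $x_0$ attain the minimum in (2). Put $b^0=sT+(T-1)e_i$. Let $b^x$, $0\le x\le N_i$, be the polygonal line from $b^0$ with velocity $e_{j_{t_u}}-e_i$ on $[u-1,u]$. By (8) and (7),

$$
V(b^x+ve_i)\le\Gamma+E(x)+\tfrac18\qquad(0\le v\le\sigma).\tag{11}
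$$

We join the bottom $(s+e_i)T=b^0+e_i$ to the bottom $sT$ in three stages.

1. Departures from node $i$ lead to $b^0+(\sigma+1/J)e_i$. By (7), their bases have $V\le\Gamma-\Theta$.
2. Internal edges lead through the states $b^x+(\sigma+1/J)e_i$, for $x=0,1/J,\dots,x_0$. Their bases have the form $b^x+\sigma e_i$.
3. Departures lead first to $b^{x_0}$ and then to $sT$. Their bases have $V\le\Gamma+E(x_0)+1/8$.

By (2) and (11), every edge of this path has weight at least $\tau^{\Gamma+\kappa+1/8}/m$. The path is self-avoiding and has at most $2TJ$ edges. All its bases lie in $\Omega_s\cup\Omega_{s+e_i}$, so an edge of the network belongs to at most $2m$ such paths. Consequently,

$$
\sum_{\{s,s'\}\in G_\kappa}\big(f(sT)-f(s'T)\big)^2\le4m^2TJ\,\tau^{-\Gamma-\kappa-1/8}\,\mathcal D(f).
$$

Let $c$ be the arithmetic mean of the values $f(sT)$. Using (5), $\omega(\Omega_s)\le K$ and $\gamma_\kappa\le4m$, we obtain

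$$
\begin{aligned}
\sum_y\omega(y)(f(y)-c)^2&\le4K\eta^{-1}\mathcal D(f)+2K\sum_s(f(sT)-c)^2\\
&\le10Km^2TJ\,\gamma_\kappa^{-1}\tau^{-\Gamma-\kappa-1/8}\,\mathcal D(f).
\end{aligned}
$$

Now (4) and $g\le2\tau^\Gamma$ give (i), since $120Km^2TJ\le C$.

*Proof of (ii).* Let $U$ be a component of $G_{\kappa-1}$ with $|U|\le|S|/2$. Call a move $(s,i)$ *crossing* if exactly one of $s$ and $s+e_i$ lies in $U$. Such a move has cost at least $\kappa$.

For a crossing move, let $x^*\in\{1,\dots,N_i+1\}$ be the first integer with $E(x^*)\ge\kappa$. By (2) and linear interpolation,

$$
\Theta+E(x)\ge\kappa\qquad(0\le x\le x^*).\tag{12}
$$

Define the *pocket* of the move by

$$
\Pi(s,i)=\{y\in\Omega_s:\ x(y)<x^*,\ \xi(y)>-\sigma\}.
$$

We divide the states into two sides, corresponding to $U$ and $S\setminus U$. A state of $\Omega_s$ goes to the side of $s$, unless it lies in a pocket, in which case it goes to the other side. Let $F$ be the side of $U$. No bottom lies in a pocket, so $\omega(F)$ and $\omega(F^c)$ are both at least $|U|$. By (4),

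$$
Gap(\mathbf Z)\le2\mathcal D(\mathbf 1_F)/|U|.\tag{13}
$$

Consider an edge between $F$ and $F^c$, with base $b\in\Omega_s$. We claim that for some $i$ it has one of the following four types. In types I–III the move $(s,i)$ is crossing, and depth and excess refer to this move.

- Type I: $x(b)=x^*$ and $\xi(b)\ge-\sigma$.
- Type II: the edge is external, $x(b)\le x^*$ and $\xi(b)\ge-\sigma$.
- Type III: $x(b)=0$ and $\xi(b)<-\sigma$.
- Type IV: $b_i$ is a top, and another coordinate of $b$ lies on a ridge.

Suppose first that both endpoints are in $\Omega_s$. Then one of them, $y$, lies in a pocket $\Pi(s,i)$ and the other, $y'$, does not. Since $y$ is at most one step above $b$, we have $x(b)\le x^*$ and $\xi(b)\ge-\sigma$. If the edge is external, it has type II. If it is internal, then $\xi(y')=\xi(y)$. Hence $x(b)\ge x(y')\ge x^*$, and the edge has type I.

Otherwise some endpoint $y'=b+e_i/J$ lies in $\Omega_{s+e_i}$, so $b_i$ is a top. Assume that no other coordinate of $b$ lies on a ridge, since otherwise the edge has type IV. Then the other endpoint $y$ lies in $\Omega_s$, and neither endpoint lies in a pocket of direction $j\ne i$. Also $y'$ lies in no pocket of direction $i$, because $y'_i$ is at least $T-1$ below the next top.

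So $y'$ is on the side of $s+e_i$. The two sides can differ only if $(s,i)$ is crossing and $y\notin\Pi(s,i)$. Since $x(y)=0$, this means $\xi(y)\le-\sigma$. Either $\xi(b)<-\sigma$, which is type III, or $y=b$ and $\xi(b)=-\sigma$, which is type II. The claim is proved.

The edges with base $b$ have total weight at most $m\,\omega(b)$, and the external ones have total weight $m\tau^\Theta\omega(b)$. For fixed $s$ and $i$, the four types contribute as follows.

- By (9), type I contributes at most $2mJK\tau^{\Gamma+\kappa-1/8}$.
- There are at most $TJ$ possible depths in type II. By (9) and (12), it contributes at most $2mTJ^2K\tau^{\Gamma+\kappa-1/8}$.
- By (10), type III contributes at most $mK\tau^{\Gamma+\Theta-1/8}$.
- A ridge has at most $TJ$ lattice points, so type IV contributes at most $m^2TJK\tau^{2\Gamma-H}$.

Each contribution is at most $m^2TJ^2K\tau^{\Gamma+\kappa-1/8}$.

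Every state of $F$ lies in some $\Omega_{s-e_i}$ with $s\in U$ and $i\in M_0$. Hence the bases of the edges leaving $F$ lie in at most $(m+1)^2|U|\le4m^2|U|$ basins. Summing over basins, directions and types gives

$$
\mathcal D(\mathbf 1_F)\le16m^5TJ^2K\,|U|\,\tau^{\Gamma+\kappa-1/8}.
$$

Together with (13) and (6), this proves (ii). ∎

## 5 Proofs of Theorems 3.1 and 3.2

### 5.1 Choice of parameters

Below, $\Theta$ is a constant, and the programs have $k$, $N$ and $A$ polynomial in the size of the input. Adding nodes that have $k_j=1$ and own no instruction does not change the graphs $G_\kappa$. We may therefore assume that $k,N,A\le m$ and that $m$ exceeds any given constant. Then $\Gamma=O(m^3)$. We use two choices of $J$ and $\delta$.

*Choice (a).* Let $J=1$ and $\delta=\tau=m^{-c}$, with an integer $c\ge1$. Then $K=(1+O(1/m))^m=O(1)$, so $C$ is bounded by a polynomial in $m$ that does not depend on $c$. Fix $c$ so that $Ck^2\le\tau^{-1/8}$. Here $1/\eta=m^{c\Theta}$.

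*Choice (b).* Let $\delta=1-1/(2\Gamma)$ and $J=m^c$, with an integer constant $c\ge5$. All slopes lie in $[-\Gamma,\Gamma]$ and $\delta^\Gamma\ge1/2$, so all service rates lie in $[1/2,2]$. Each of the at most $mkTJ$ listed rates has $O(\Gamma\log\Gamma)$ bits, and $\eta$ has $O(J\log\Gamma)$ bits. Thus

$$
\ell=O(m^{c+7}),\qquad\log(1/\tau)\ge J/(2\Gamma)\ge\mathrm{const}\cdot m^{c-3}.\tag{14}
$$

Since $K\le(32\Gamma^3)^m$ and $|S|\le m^m$, we have $\log(C|S|^2)=O(m\log m)$. Hence $C|S|^2\le\tau^{-1/8}$.

With either choice, the network can be written down in polynomial time. Proposition 4.1 gives

$$
Gap\ge\tau^{\kappa+1/4}g\qquad\text{if }\gamma_\kappa\ge k^{-2},\tag{15}
$$

$$
Gap\le\tau^{\kappa-1/4}g\qquad\text{if }\kappa\ge1\text{ and }G_{\kappa-1}\text{ is disconnected}.\tag{16}
$$

With choice (b), the inequality in (15) holds whenever $G_\kappa$ is connected.

Our programs consist of *blocks*. A block is a list of instructions followed by their negatives in reverse order, and we describe only its first half. The second half returns the counter to zero through the same values.

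### 5.2 Proof of Theorem 3.1

An instance of label cover over an alphabet $\Sigma$ is a bipartite graph with a map $\rho_{uv}:\Sigma\to\Sigma$ for each edge $(u,v)$, where $u$ is a left and $v$ a right vertex. A labelling of the vertices *satisfies* $(u,v)$ if $\rho_{uv}$ maps the label of $u$ to the label of $v$. The PCP theorem [1] and the parallel repetition theorem [14] give the following result.

*For every $\Theta$ there is a finite $\Sigma$ such that it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies at most a fraction $1/\Theta$ of the edges.*

Take an integer $\Theta\ge2/\varepsilon$ and write $\Sigma=\{0,\dots,k-1\}$. Use one node with $k$ teeth for each left vertex, and one further node $z$ with two teeth.

A *conflict* is a set of $\Theta$ pairs $((u,v),a)$, each consisting of an edge and a label, in which all edges have the same right vertex $v$ and the values $\rho_{uv}(a)$ are distinct. There are polynomially many conflicts. (Chekuri and Khanna [3] use a similar device for vector scheduling.) The program has $h_t\equiv0$ and the following blocks.

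1. One instruction, owned by $z$, adds $-\Theta s_z$.
2. For each conflict there is a block. For each member $((u,v),a)$ it has an instruction, owned by $u$, which adds $-1$ if $s_u=a$ and $0$ otherwise.

The counter stays in $[-\Theta,0]$, so the cost of a move is $\Theta+\min_xE(x)$.

Suppose that some labelling satisfies all edges. Let $s$ consist of its left labels together with $s_z=0$. At most one member of each conflict agrees with $s$, because every such member projects to the label of $v$. So every move with endpoint $s$ costs at least $\Theta-1$, and $s$ is isolated in $G_{\Theta-2}$. By (16),

$$
Gap\le\tau^{\Theta-5/4}g\le\eta^{1-\varepsilon}g .
$$

Suppose now that every labelling satisfies at most a fraction $1/\Theta$ of the edges. For any left labels $s$, some right vertex receives at least $\Theta$ distinct values $\rho_{uv}(s_u)$. Otherwise, giving each right vertex its most frequent value would satisfy a fraction at least $1/(\Theta-1)$. Thus all members of some conflict agree with $s$, and every move in direction $z$ has cost 0. By the first block, all moves within $\{s_z=1\}$ also have cost 0.

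Hence $G_0$ contains the full grid $\{s_z=1\}$, with a pendant edge at each vertex. The Laplacian of the grid has second eigenvalue $4\sin^2(\pi/2k)\ge4/k^2$. If $f$ has mean zero on the grid, and $\Delta f$ denotes its increment along an edge, then

$$
\sum_Sf^2\le3\sum_{\rm grid}f^2+2\sum_{\text{pendant edges}}(\Delta f)^2\le k^2\sum_{G_0}(\Delta f)^2 .
$$

So $\gamma_0\ge k^{-2}$, and (15) gives $Gap\ge\tau^{1/4}g\ge\eta^\varepsilon g$. Choices (a) and (b) give the two restrictions in the theorem. ∎

*Proof of Corollary 3.1.* Apply this reduction with $\varepsilon/3$ and choice (b). Let $\beta$ be a bound with the stated accuracy. In the first case $\beta/g\le\eta^{1-\varepsilon/3}$, and in the second $\beta/g\ge\ell^{-d}\eta^{1-2\varepsilon/3}$. By (14), the second number is more than twice the first. By Lemma 2.2, the cases can then be distinguished in polynomial time. ∎

### 5.3 Proof of Theorem 3.2

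The *solution graph* of a Boolean formula is the subgraph of the hypercube induced by its satisfying assignments. We count the empty graph as connected. Gopalan, Kolaitis, Maneva and Papadimitriou [6, Section 3.3] proved the following.

*It is PSPACE-complete to decide whether the solution graph of a 3-CNF formula $\Phi$ is connected.*

We may assume that each clause of $\Phi$ has between one and three literals, on distinct variables. Take two copies $v,v'$ of the vector of variables and a new variable $z$, and put

$$
\Psi=\Phi(v)\wedge\Phi(v')\wedge\bigwedge_t(\neg z\vee v_t\vee\neg v'_t)\wedge(\neg z\vee\neg v_t\vee v'_t).
$$

The new clauses say that $z=1$ forces $v=v'$.

Use one node with two teeth for each variable of $\Psi$, and one auxiliary node with a single tooth. An instruction that reads a variable is owned by that variable. The remaining instructions are owned by the auxiliary node, so they are never skipped. Let $\Theta=3$. On a move in direction $i$, the program runs the following blocks in order.

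1. Add $-s_z$.
2. For each clause of $\Phi(v)\wedge\Phi(v')$, with $d$ literals, there is a block. Add $d-1$. Then, for each literal, add $-1$ if it is false.
3. For each clause of $\Psi$, with $d$ literals, there is a block. Add $4-d$ if variable $i$ occurs in the clause and $3-d$ if it does not. Then, for each literal, add $1$ if it is false.
4. Add $-1$.

By (2), a move has cost at most 2 if and only if the counter reaches $-1$ before it reaches 3. In a block of the second kind the counter stays in $[-1,2]$. It reaches $-1$ exactly when the clause is false and does not contain variable $i$. In a block of the third kind the counter stays in $[0,3]$. It reaches 3 exactly when all literals on variables other than $i$ are false.

Therefore $s$ and $s+e_i$ are adjacent in $G_2$ if and only if at least one of the following holds:

- (α) $i\ne z$ and $s_z=1$;
- (β) some clause of $\Phi(v)\wedge\Phi(v')$ that does not contain variable $i$ is false at $s$;
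- (γ) both $s$ and $s+e_i$ satisfy $\Psi$.

Suppose that the solution graph of $\Phi$ is connected. By (α), the set $\{s_z=1\}$ is connected in $G_2$. Take $s=(v,v',0)$. If $v$ or $v'$ violates $\Phi$, then (β) allows us to change $z$. Otherwise (γ) allows us to move $v'$ to $v$ and then change $z$. So $G_2$ is connected.

Suppose that the solution graph is disconnected. Consider the nonempty set of points $(v,v',0)$ in which $v$ and $v'$ are solutions from different components. An edge of $G_2$ at such a point can only come from (γ). It cannot change $z$, because $v\ne v'$. Hence it stays in this set, and $G_2$ is disconnected.

Use choice (b). By (15) and (16), in the two cases we have, respectively,

$$
Gap\ge\tau^{9/4}g\qquad\text{and}\qquad Gap\le\tau^{11/4}g .
$$

Take $c\ge10/\varepsilon$. Then $c-3>(c+7)(1-\varepsilon)$, so (14) gives $\tau^{-1/2}>2\cdot2^{\ell^{1-\varepsilon}}$. A bound with accuracy $2^{\ell^{1-\varepsilon}}$, together with Lemma 2.2, therefore decides connectivity. Finally, every $V_j$ has at most two teeth, so every $\pi_j$ has at most two local maxima. ∎

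## 6 A numerical example

**Example 6.1.** The mechanism is already visible with two nodes. Let $k_1=2$, $k_2=1$ and $\Theta=A=J=1$, so that $\delta=\tau=\eta$. Take a single instruction, owned by node 2, which adds $-d$, where $d\in\{0,1\}$. The only move has cost $1-d$. Here $\Gamma=256$, and the service rates are powers of $1/\eta$ with the following exponents.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|---|
| node 1 | 248 | 6 | 2 | −256 | 248 | 6 | 2 | 256 |
| node 2 | $2-d$ | $248+d$ | 6 | 256 | 256 | 256 | 256 | 256 |

For $J=1$ we have $\sigma=0$, and the set in (10) is empty. So the terms $1/8$ in Proposition 4.1 can be dropped. As $\eta\to0$, the number $g$ has order $\eta^{256}$ for both values of $d$. The gap of the network has order $\eta g$ if $d=0$ and order $g$ if $d=1$. Thus changing two rates at the node that is not the bottleneck moves the gap from one end of the interval in Lemma 2.1 to the other.

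**Remark 6.1.** Our results concern the worst case. They do not exclude accurate polynomial time bounds for monotone service rates or for a fixed number of nodes. We have also not shown hardness when restrictions (a) and (b) of Theorem 3.1 are imposed together. They do show that, unless P = NP, a substantially better general bound needs assumptions beyond reversibility, symmetry of the routing and boundedness of the service rates.
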